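\documentclass[twoside,11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\BX}{\mathbb{X}}
\newcommand{\BI}{\mathbb{I}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CW}{\mathcal{W}}
\newcommand{\Law}{\mathbf{L}}
\newcommand{\ALaw}{\overline{\mathbf{L}}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\tv}[1]{\left\lVert#1\right\rVert_{\mathrm{tv}}}

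\title{Universal Estimation of Markov Kernels\\ from a Single Ergodic Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The transition kernel of a stationary ergodic Markov chain is determined by almost every infinite trajectory. In this paper we decide whether it can be estimated consistently from finite trajectories when nothing is assumed about mixing rates or smoothness. We prove that a universally consistent estimator exists on a Polish state space if and only if the space is countable. The impossibility holds even for invertible mixing maps that are observed without noise and have bounded, positive invariant densities. We then determine what prior knowledge restores consistency. For a family of invariant laws that is closed under the kernels preserving a nonatomic reference measure, a consistent estimator exists if and only if the laws have densities that are uniformly bounded away from zero in measure. In particular, of the two density bounds in the reconstruction theorem of Adams and Nobel, the upper one can be dropped and the lower one cannot. Finally, the results are applied to divergence balls, to envelope classes and to noise-free classification.
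\end{abstract}

\section{Introduction}

In many learning problems the data form a single trajectory of a {\em Markov chain} or a {\em dynamical system}, and the object to be learned is the {\em transition kernel}. For independent input-output pairs, conditional distributions can be estimated with no assumptions on the joint law \citep{stone1977consistent}. For a trajectory, the natural replacement of independence is {\em stationarity and ergodicity}, since these make the kernel identifiable. This leads to a basic question: {\em is there one estimator that is consistent for the kernel of every stationary ergodic Markov chain?} To the best of our knowledge, the question has been open even for deterministic systems.

\paragraph{Related works}
Nonparametric estimators of transition laws are usually analyzed under Doeblin, recurrence or mixing conditions \citep{roussas1969,yakowitz1989,lacour2007}. Such conditions can be traded for continuity of the regression function \citep{yakowitz1999,kulkarni2002}. The closest results to ours need neither. \citet{adams2001} reconstruct a measurable ergodic map from one orbit, provided that its invariant law $\mu$ satisfies $1/M\leq \mathrm{d}\mu/\mathrm{d}\lambda\leq M$ for a {\em known} measure $\lambda$ and a {\em known} constant $M$. They also rule out consistency in a stricter sense, in which the estimate must equal the map exactly on most of the space. \citet{nobeladams2001} allow additive noise that is independent of the inputs, again for laws comparable to a known one; see also \citep{nobel2001}.

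On the negative side, there is no universal density estimator \citep{adams1998} and no universal regression estimator \citep{nobel1999} for ergodic processes. These theorems do not answer our question. For a Markov chain the regression residuals are martingale differences, and for a map they vanish, whereas in \citep{nobel1999} they are not restricted in this way. The impossibility theorem of \citet{hanneke2021} for inductive learning has noise-free labels, but its inputs are not required to be stationary.

\paragraph{Contributions}
Our main contribution is a {\em negative answer} to the question above, together with a {\em necessary and sufficient condition} on the prior knowledge that makes consistent estimation possible.

First, in Section 2 we show that every {\em prescribed} accuracy can be reached for all ergodic chains. Then, in Section 3 we turn to consistency. Theorem \ref{thm:positive} gives a strongly consistent estimator for all ergodic Markov chains whose invariant densities obey a lower bound in measure. It needs no upper bound, and the noise may depend arbitrarily on the state. Theorem \ref{thm:negative} shows that without a lower bound every estimator fails on an invertible mixing map. Theorem \ref{thm:main} combines these into a characterization. Finally, in Section 4 we derive exact criteria for state spaces, divergence balls and envelope classes.

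\paragraph{Applications}
Estimating the kernel in our sense is the same as estimating the {\em Koopman operator} on each bounded continuous observable. Extended dynamic mode decomposition converges when first the sample size and then the dictionary size tend to infinity \citep{korda2018}. Our results imply that no data-driven rule can merge these two limits for all ergodic systems. Lower bounds for the different problem of computing Koopman {\em spectra} are given by \citet{colbrook2024}. We also obtain that binary classification from stationary ergodic inputs admits no universally consistent rule even when the labels are free of noise, which strengthens the classification result of \citet{nobel1999}.

\section{Mean Embeddings of Transition Kernels}

In this section we write the estimation of a kernel as a regression problem with values in a Hilbert space, and we solve it up to a prescribed accuracy.

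\subsection{Statistical Framework}

Let $\BX$ be a Polish space. All sets, functions and kernels are Borel. For a Markov kernel $P$ we write $P\varphi(x)\doteq\int\varphi(y)P(x,\mathrm{d}y)$ and $\mu P\doteq\int P(x,\cdot)\dd\mu(x)$. We observe $X_0,\dots,X_n$ and assume that:
\begin{itemize}
\item[A1] {\em $(X_t)$ is a stationary ergodic Markov chain with kernel $P$ and invariant law $\mu$.}
\end{itemize}
Here $\mu$ is the law of $X_0$, and ergodicity means that shift invariant events are trivial. A $\mu$-preserving map $T$ is identified with the kernel $P(x,\cdot)=\delta_{T(x)}$. We call $T$ a {\em mixing automorphism} if it is invertible modulo $\mu$-null sets and $\mu(A\cap T^{-t}B)\to\mu(A)\mu(B)$ for all $A$ and $B$. The orbit of a mixing automorphism started from $X_0\sim\mu$ satisfies A1.

Throughout, $\CA_k$ is the finite partition generated by the first $k$ members of a countable base of $\BX$. These partitions are nested, separate points and generate the Borel sets.

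\subsection{Universal Consistency}

Let $\varphi_1,\varphi_2,\ldots:\BX\to[0,1]$ be continuous functions that determine the weak convergence of probability measures \citep[Chapter II]{parthasarathy1967}, and let $\Phi(x)\doteq(2^{-i}\varphi_i(x))_{i\in\NN}\in\ell_2$. Then $\norm{\Phi}\leq1$, and $\norm{\int\Phi\dd\rho-\int\Phi\dd\rho'}$ is a metric for weak convergence. A kernel $P$ is encoded by its {\em conditional kernel mean map}
\[
m_P(x)\doteq\int\Phi(y)\,P(x,\mathrm{d}y).
\]
For $g:\BX\to\ell_2$ let $\norm{g}_\mu^2\doteq\int\norm{g}^2\dd\mu$. This error criterion, and the least squares description of $m_P$ used below, appear for independent data in \citep{park2020} and \citep{tamas2023}.

\begin{definition}
An estimator is a sequence of Markov kernels $\widehat P_n(x,\cdot)$ that depend measurably on $(X_0,\dots,X_n,x)$. It is weakly consistent for a chain satisfying A1 if
\[
\EE\big[\,\|m_{\widehat P_n}-m_P\|_\mu^2\,\big]\to0,
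\]
and strongly consistent if $\|m_{\widehat P_n}-m_P\|_\mu\to0$ almost surely.
\end{definition}

The error is bounded, so strong consistency implies weak consistency. Weak consistency says that $\widehat P_n(x,\cdot)$ converges weakly to $P(x,\cdot)$ in $\PP\otimes\mu$-measure, hence it does not depend on the choice of $\Phi$. By passing to almost everywhere convergent subsequences, it is equivalent to
\begin{equation}\label{eq:scalar}
\EE\int|\widehat P_n\varphi-P\varphi|\dd\mu\to0\qquad\text{for all bounded continuous }\varphi.
\end{equation}

\subsection{Estimation with Prescribed Accuracy}

Fix a countable dense set of probability measures on $\BX$. Let $K_1,K_2,\dots$ enumerate the kernels that take values in this set and are constant on the cells of some $\CA_k$, and put $m_i\doteq m_{K_i}$. For every $\mu$ and $P$,
\begin{equation}\label{eq:dense}
\inf_{i}\,\norm{m_i-m_P}_\mu=0.
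\end{equation}
Indeed, $x\mapsto P(x,\cdot)$ can be approximated in $\mu$-measure by functions with finitely many values from the dense set, and their level sets can be approximated by unions of cells of some $\CA_k$. Define
\[
R_n(g)\doteq\frac1n\sum_{t=1}^n\norm{\Phi(X_t)-g(X_{t-1})}^2,\qquad
\Delta_n(i)\doteq R_n(m_i)-\min_{j\leq n}R_n(m_j).
\]
For $\tau>0$ let $i_n(\tau)$ be the smallest $i\leq n$ with $\Delta_n(i)\leq\tau$.

\begin{theorem}\label{thm:approx}
Assume A1 and let $\tau>0$. Almost surely, $\norm{m_{i_n(\tau)}-m_P}_\mu^2\leq2\tau$ for all large $n$.
\end{theorem}

\begin{proof}
By the Markov property, $\xi_t\doteq\Phi(X_t)-m_P(X_{t-1})$ is a martingale difference sequence. Expanding the square gives $R_n(m_j)-R_n(m_P)=U_n(j)-V_n(j)$, where
\[
U_n(j)\doteq\frac1n\sum_{t=1}^n\norm{(m_j-m_P)(X_{t-1})}^2,\qquad
V_n(j)\doteq\frac2n\sum_{t=1}^n\big\langle\xi_t,(m_j-m_P)(X_{t-1})\big\rangle.
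\]
The inner products are martingale differences bounded by $4$. Azuma's inequality yields
\[
\PP\Big(\max_{j\leq n}|V_n(j)|>\varepsilon\Big)\leq2n\exp(-n\varepsilon^2/128),
\]
so $\max_{j\leq n}|V_n(j)|\to0$ almost surely. By the ergodic theorem, $U_n(j)\to\Delta(j)\doteq\norm{m_j-m_P}_\mu^2$ almost surely for each $j$. Since $U_n(j)\geq0$, \eqref{eq:dense} implies $\min_{j\leq n}U_n(j)\to0$. Therefore, almost surely, $\Delta_n(i)\to\Delta(i)$ for every $i$.

Choose $i^*$ with $\Delta(i^*)<\tau$. For large $n$ we have $i_n(\tau)\leq i^*$ and $\max_{i\leq i^*}|\Delta_n(i)-\Delta(i)|\leq\tau$. Then $\Delta(i_n(\tau))\leq2\tau$.
\end{proof}

\section{Consistent Estimation of Transition Kernels}

It is tempting to let $\tau$ decrease slowly in Theorem \ref{thm:approx}. We show that this can be done under a lower bound on the invariant density, and that without such a bound no method works.

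\subsection{Estimation under a Lower Bound on the Density}

Let $\lambda$ be a known probability measure and $\CM$ a known family of probability measures on $\BX$. We consider the following condition.
\begin{itemize}
\item[A2] {\em Every $\mu\in\CM$ has a density $f_\mu$ with respect to $\lambda$, and $\lim_{\delta\to0}\,\sup_{\mu\in\CM}\lambda(f_\mu<\delta)=0$.}
\end{itemize}

\begin{theorem}\label{thm:positive}
Under A2, there is an estimator that is strongly consistent for every chain satisfying A1 with $\mu\in\CM$.
\end{theorem}

Condition A2 converts accuracy in the unknown norm $\norm{\cdot}_\mu$ into accuracy in the known norm $\norm{\cdot}_\lambda$. We can then accept a finer estimate only if it agrees with the coarser ones. This selection step is in the spirit of \citep{lepski1990,adams2001,nobeladams2001}.

\begin{proof}
Choose $\delta_j>0$ with $\sup_{\mu\in\CM}\lambda(f_\mu<\delta_j)\leq4^{-j}/8$. Let $\tau_j\doteq4^{-j}\delta_j/4$ and $m_{n,j}\doteq m_{i_n(\tau_j)}$. Let $J_n$ be the largest $J\leq n$ such that
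\[
\norm{m_{n,j}-m_{n,j+1}}_\lambda\leq2^{1-j}\qquad\text{for all }1\leq j<J.
\]
The estimate $\widehat P_n$ is the kernel $K_i$ with $i=i_n(\tau_{J_n})$.

By Theorem \ref{thm:approx}, almost surely, for each $j$ and all large $n$,
\[
\norm{m_{n,j}-m_P}_\lambda^2\leq4\,\lambda(f_\mu<\delta_j)+\delta_j^{-1}\norm{m_{n,j}-m_P}_\mu^2\leq4^{-j}.
\]
Hence, for each $j$ and all large $n$, we have $J_n\geq j$ and
\[
\norm{m_{n,J_n}-m_P}_\lambda\leq2^{-j}+\sum_{l\geq j}2^{1-l}=5\cdot2^{-j}.
\]
Thus $\|m_{\widehat P_n}-m_P\|_\lambda\to0$ almost surely. The functions are uniformly bounded and $\mu\ll\lambda$, so the same holds for $\norm{\cdot}_\mu$.
\end{proof}

\subsection{Step Chains}

From now on $\lambda$ is nonatomic. In this subsection and the next, sets are taken modulo $\lambda$-null sets, and a {\em partition} has finitely many cells, each of positive $\lambda$-measure. Processes are stationary and indexed by $\ZZ$. We write $\Law_n(\cdot)$ for the law of the coordinates $0,\dots,n$, and $\tv{\cdot}$ for the supremum of the absolute value over events. A finite Markov chain is {\em primitive} if some power of its matrix has only positive entries.

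The {\em $\CC$-itinerary} of an $\BX$-valued process is the sequence of cells of the partition $\CC$ that it visits. Conversely, a $\CC$-valued process $Z$ {\em emits} the process $X$ whose coordinates are independent given $Z$, with $X_t\sim\lambda(\cdot\,|\,Z_t)$. Emission does not increase the total variation distance.

\begin{definition}[step chain]
A step chain $S=(\CC,Z)$ is the process emitted by a stationary primitive Markov chain $Z$ on a partition $\CC$.
\end{definition}

If $Q$ is the matrix of $Z$, then $S$ satisfies A1 with $P(x,\cdot)=\sum_{C'}Q(C,C')\lambda(\cdot\,|\,C')$ for $x\in C$. It is uniformly ergodic, and its invariant law is equivalent to $\lambda$. The same process is also a step chain on every finer partition.

For $\theta\in(0,1]$, the {\em restart} $Z^\theta$ of a stationary process $Z$ is defined as follows. Each bond $(t,t+1)$ is cut independently with probability $1-\theta$, and the resulting blocks are filled with independent copies of $Z$. The definition gives three properties.
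\begin{enumerate}[label=(R\arabic*)]
\item Restarting commutes with applying a fixed function to each coordinate.
\item If $Z$ is Markov with matrix $Q$ and marginal law $\pi$, then $Z^\theta$ is Markov with matrix $\theta Q(z,z')+(1-\theta)\pi(z')$. In particular, $(Z^\theta)^{\theta'}$ has the law of $Z^{\theta\theta'}$.
\item $\tv{\Law_n(Z^\theta)-\Law_n(Z)}\leq n(1-\theta)$.
\end{enumerate}

\begin{definition}
A step chain $S'=(\CC',Z')$ is a $\theta$-refinement of $S=(\CC,Z)$ if both have the same invariant law, $\CC'$ refines $\CC$, and the $\CC$-itinerary of $S'$ has the law of $Z^\theta$. The step chain $S$ is $k$-deterministic if $\CC$ refines $\CA_k$ and the $\CA_k$-cells of $X_{-1}$ and $X_1$ are almost surely functions of $Z_0$.
\end{definition}

By (R1) and (R2), a $\theta'$-refinement of a $\theta$-refinement is a $\theta\theta'$-refinement. A {\em random step chain} always takes finitely many values, and we write $\ALaw_n(S)\doteq\EE[\Law_n(S)]$ for its averaged law. Constructions are applied to a random step chain separately for each of its values.

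The next lemma is our main tool. It stores the state of a hidden Markov chain in the fine position of the observed point. The observed process becomes Markov, yet a sample of given length cannot detect the change if the encoding is random.

\begin{lemma}\label{lem:hide}
Let $\CC$ be a partition, $\CW$ a finite set and $c:\CW\to\CC$ a surjection. Let $p_w>0$ satisfy $\sum_{w:\,c(w)=C}p_w=1$ for each $C\in\CC$. There are partitions $(D^N_w)_{w\in\CW}$, $N\in\NN$, with
\[
D^N_w\subseteq c(w)\qquad\text{and}\qquad\lambda(D^N_w)=p_w\,\lambda(c(w)),
\]
that have the following property. Let $W$ be any stationary primitive chain on $\CW$, let $S^N$ be the step chain emitted by $(D^N_{W_t})$, and let $Y$ be the process emitted by $(c(W_t))$. Then, for every $n$,
\begin{equation}\label{eq:hide}
\lim_{L\to\infty}\ \Big\|\frac1L\sum_{N=1}^L\Law_n(S^N)-\Law_n(Y)\Big\|_{\mathrm{tv}}=0.
\end{equation}
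For the natural weights $p_w=\PP(W_0=w\,|\,c(W_0)=c(w))$, the invariant law of each $S^N$ is the law of $Y_0$.
\end{lemma}

\begin{proof}
By Theorem \ref{thm:borel} there is a function $u:\BX\to[0,1)$ that is uniformly distributed under each $\lambda(\cdot\,|\,C)$. For each $C$, split $[0,1)$ into intervals $I_w$ of lengths $p_w$, indexed by the $w$ with $c(w)=C$. Let
\[
D^N_w\doteq\{x\in c(w):\ Nu(x)\bmod1\in I_w\}.
\]
Multiplication by $N$ modulo $1$ preserves the uniform law, so these sets have the stated measures.

Fix a word $w_0,\dots,w_n$. The density of $\bigotimes_t\lambda(\cdot\,|\,D^N_{w_t})$ with respect to $\bigotimes_t\lambda(\cdot\,|\,c(w_t))$ is
\[
\prod_{t=0}^n\frac{\BI\big(Nu(x_t)\bmod1\in I_{w_t}\big)}{p_{w_t}}.
\]
Under the second measure the $u(x_t)$ are independent and uniform. Hence $1,u(x_0),\dots,u(x_n)$ are almost surely linearly independent over the rationals. By Theorem \ref{thm:weyl}, the average of the densities over $N\leq L$ tends to $1$ almost everywhere, and also in $L_1$ because they are bounded. Averaging over the finitely many words proves \eqref{eq:hide}.

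On $D^N_w$, the invariant density of $S^N$ equals $\PP(W_0=w)/(p_w\lambda(c(w)))$. For the natural weights this is $\PP(c(W_0)=c(w))/\lambda(c(w))$, which is the density of $Y_0$.
\end{proof}

\begin{lemma}\label{lem:det}
Let $S$ be a step chain, $k,n\in\NN$ and $\eta>0$. There is a random $k$-deterministic $1$-refinement $S'$ of $S$ with $\tv{\ALaw_n(S')-\Law_n(S)}\leq\eta$.
\end{lemma}

\begin{proof}
Rewrite $S$ on a finer partition that refines $\CA_k$, and let $Z$ be its itinerary there. The process $W_t\doteq(Z_{t-1},Z_t,Z_{t+1})$ is a primitive Markov chain on the triples of positive probability. Apply Lemma \ref{lem:hide} with the middle coordinate as $c$ and with the natural weights, so that $Y=S$. Take $S'\doteq S^N$, where $N$ is uniform on $\{1,\dots,L\}$ and $L$ is large.
\end{proof}

Repeated refinement produces a map. The following lemma is proved in Appendix A.

\begin{lemma}\label{lem:limit}
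Let $S_k=(\CC_k,Z^{(k)})$, $k\in\NN$, be step chains with invariant law $\nu$. Assume that $S_k$ is $k$-deterministic, that $S_{k+1}$ is a $\theta_k$-refinement of $S_k$, and that $\Theta_k\doteq\prod_{j\geq k}\theta_j>0$. Then there is a mixing automorphism $T$ with invariant law $\nu$ whose orbit has $\CC_k$-itinerary distributed as $(Z^{(k)})^{\Theta_k}$ for each $k$.

If the $S_k$ are random step chains and every realization satisfies these assumptions, then $\ALaw_n(T)\doteq\EE[\Law_n(T)]$ is well defined, and for all $n$ and $k$,
\begin{equation}\label{eq:telescope}
\tv{\ALaw_n(T)-\ALaw_n(S_k)}\leq\sum_{j>k}\tv{\ALaw_n(S_j)-\ALaw_n(S_{j-1})}.
\end{equation}
\end{lemma}

\subsection{The Impossibility Theorem}

Let $E\subseteq\BX$ have positive $\lambda$-measure and let $h\in(0,1)$ be rational. We denote by $\CH(\lambda,E,h)$ the family of probability measures whose $\lambda$-density has the form
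\begin{equation}\label{eq:hole}
\frac{\delta}{h}\ \text{ on }H,\qquad\frac{1-\delta}{1-h}\ \text{ on }E\setminus H,\qquad1\ \text{ on }\BX\setminus E,
\end{equation}
for some $\delta\in(0,h)$ and some $H\subseteq E$ with $\lambda(H)=h\lambda(E)$. We call $H$ the {\em hole}. These densities are positive and bounded by $1/(1-h)$.

\begin{theorem}\label{thm:negative}
Let $\varphi:\BX\to[0,1]$ be such that $G\doteq\{\varphi=1\}$ has positive $\lambda$-measure. Let $g_n(x)=g_n(X_0,\dots,X_n;x)\in[0,1]$ be measurable estimates. Assume that $\EE\int|g_n-P\varphi|\dd\nu\to0$ holds
\begin{enumerate}[label=(\alph*)]
\item for every step chain with invariant law $\nu\in\CH(\lambda,E,h)$, or
\item for every mixing automorphism with invariant law $\nu\in\CH(\lambda,E,h)$.
\end{enumerate}
Then there are a mixing automorphism $T$ with invariant law $\lambda$ and sample sizes $n_1<n_2<\cdots$ such that, for the orbit of $\lambda$-almost every initial point,
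\[
\liminf_{k\to\infty}\int|g_{n_k}-\varphi\circ T|\dd\lambda\ \geq\ h\,\lambda(E)-\int\varphi\dd\lambda.
\]
\end{theorem}

The idea is to create a spurious correlation on infinitely many time scales. Up to time $n_k$, the orbit imitates a {\em decoy} that rarely visits its hole and always moves from there to $G$. An estimator that is consistent for the decoy must predict the value $1$ on most of the hole. The true system alternates very slowly between decoys with different holes, so in the long run no hole is rare. Choosing the time scales against a given estimator is a classical device \citep{ryabko1988,adams1998}. The additional difficulty here is that the whole state is observed exactly, and it must contain the identity of the current decoy. Lemma \ref{lem:hide} resolves this.

The estimator will be led into the sets
\[
F_n(\eta)\doteq\Big\{(x_0,\dots,x_n):\ \int g_n(x_0,\dots,x_n;x)\dd\lambda(x)>h\lambda(E)-\eta\Big\}.
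\]

\begin{proof}
Let $S_0$ be the i.i.d.\ process with law $\lambda$, viewed as a step chain on the partition generated by $E$ and $G$, and let $n_0\doteq1$. Given $S_{k-1}$ and $n_{k-1}$, apply Lemma \ref{lem:trap} below with $\eta=2^{-k}$, and let $n_k$ be the resulting sample size. Then apply Lemma \ref{lem:det} with parameters $k$, $n_k$ and $2^{-k}$. We obtain a random $k$-deterministic $\theta$-refinement $S_k$ of $S_{k-1}$, with $\theta\geq1-2^{-k}$, such that
\[
\tv{\ALaw_{n_{k-1}}(S_k)-\ALaw_{n_{k-1}}(S_{k-1})}\leq6\cdot2^{-k},\qquad
\ALaw_{n_k}(S_k)\big(F_{n_k}(2^{-k})\big)\geq1-4\cdot2^{-k}.
\]
Lemma \ref{lem:limit} gives a random mixing automorphism $T$ that preserves $\lambda$. Total variation distances are nondecreasing in the horizon, so \eqref{eq:telescope} yields
\[
\EE\sum_{k\geq1}\Law_{n_k}(T)\big(F_{n_k}(2^{-k})^c\big)\leq\sum_{k\geq1}10\cdot2^{-k}<\infty.
\]
Fix a realization of $T$ for which the sum is finite. By the Borel--Cantelli lemma, almost every orbit satisfies $\int g_{n_k}\dd\lambda>h\lambda(E)-2^{-k}$ for all large $k$. Since $\int\varphi\circ T\dd\lambda=\int\varphi\dd\lambda$, the claim follows.
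\end{proof}

It remains to prove the inductive step. The assumption on the estimator enters only through the first of the following two lemmas.

\begin{lemma}\label{lem:decoy}
Assume the conditions of Theorem \ref{thm:negative}. Let $U$ be a step chain with invariant law $\nu\in\CH(\lambda,E,h)$ and hole $H$. Suppose that $H$ and $G$ are unions of cells, and that $X_0\in H$ implies $X_1\in G$ almost surely. Let $n_0\in\NN$ and $\eta>0$. Then, for every large enough $n$, there is a random $1$-refinement $U'$ of $U$ with
\[
\tv{\ALaw_{n_0}(U')-\Law_{n_0}(U)}\leq\eta\qquad\text{and}\qquad\ALaw_n(U')\big(F_n(\eta)\big)\geq1-\eta.
\]
\end{lemma}

\begin{proof}
Consider any chain with invariant law $\nu$ that moves from $H$ to $G$ almost surely. Then $P\varphi=1$ almost everywhere on $H$, and \eqref{eq:hole} gives
\[
h\lambda(E)-\int g_n\dd\lambda\ \leq\int_H(1-g_n)\dd\lambda\ \leq\ \frac h\delta\int|g_n-P\varphi|\dd\nu.
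\]
If $(g_n)$ is consistent for this chain, the probability of $F_n(\eta)$ therefore tends to $1$. In case (a) we can take $U'\doteq U$.

In case (b), put $U_0\doteq U$. Use Lemma \ref{lem:det} to choose a random $k$-deterministic $1$-refinement $U_k$ of $U_{k-1}$ with
\[
\tv{\ALaw_{n_0+k}(U_k)-\ALaw_{n_0+k}(U_{k-1})}\leq2^{-k}\eta,\qquad k\in\NN.
\]
Lemma \ref{lem:limit} gives a random mixing automorphism $T$ with invariant law $\nu$. All $\Theta_k$ equal $1$, so each realization of $T$ maps $H$ into $G$ almost surely. Hence $\Law_n(T)(F_n(\eta))\to1$ for each realization. By dominated convergence, $\ALaw_n(T)(F_n(\eta))\geq1-\eta/2$ for all large $n$. For such $n$ take $U'\doteq U_n$. The first claim follows from the triangle inequality. The second follows from \eqref{eq:telescope}, which gives $\tv{\ALaw_n(T)-\ALaw_n(U_n)}\leq\eta/2$.
\end{proof}

\begin{lemma}\label{lem:trap}
Assume the conditions of Theorem \ref{thm:negative}. Let $S$ be a random step chain with invariant law $\lambda$ for which $E$ and $G$ are unions of cells. Let $n_0\in\NN$ and $\eta\in(0,1)$. There are $n>n_0$, $\theta\geq1-\eta$ and a random $\theta$-refinement $S'$ of $S$ such that
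\[
\tv{\ALaw_{n_0}(S')-\ALaw_{n_0}(S)}\leq5\eta\qquad\text{and}\qquad\ALaw_n(S')\big(F_n(\eta)\big)\geq1-3\eta.
\]
\end{lemma}

\begin{proof}
Write $h=a/M$ with positive integers $a<M$. For $s\in\ZZ_M$ let $B_s\doteq\{s,\dots,s+a-1\}\subset\ZZ_M$. Fix $0<\varepsilon<\min\{h,\eta/(2n_0)\}$ and let $\delta\doteq\varepsilon\lambda(G)\in(0,h)$.

{\em Step 1: the decoys.} Fix a value $(\CC,Z)$ of $S$. Let $\widetilde Q$ be the matrix of $Z^{1-\varepsilon}$, and let $\gamma(C')\doteq\lambda(C'\,|\,G)$. By (R2), $\widetilde Q(C,C')\geq\varepsilon\lambda(C')\geq\delta\gamma(C')$. For each $s\in\ZZ_M$ we define a Markov chain $W^{(s)}$ on $\CC\times\ZZ_M$. From $(C,b)$ it draws the next cell $C'$ from $\kappa_s(\cdot\,|\,C,b)$, and then draws $b'$ from $\beta_s(\cdot\,|\,C')$, where these laws are given by the table.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
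Case & $\beta_s(b\,|\,C)$ & $\kappa_s(\cdot\,|\,C,b)$\\
\hline\hline
$C\subseteq E$, $b\in B_s$ & $\delta/a$ & $\gamma$\\
$C\subseteq E$, $b\notin B_s$ & $(1-\delta)/(M-a)$ & $\big(\widetilde Q(C,\cdot)-\delta\gamma\big)/(1-\delta)$\\
$C\subseteq\BX\setminus E$ & $1/M$ & $\widetilde Q(C,\cdot)$\\
\hline
\end{tabular}
\end{center}
We have $\sum_b\beta_s(b\,|\,C)\,\kappa_s(\cdot\,|\,C,b)=\widetilde Q(C,\cdot)$. Hence $\lambda(C)\beta_s(b\,|\,C)$ is a stationary law. Under it, the first coordinate of $W^{(s)}$ is distributed as $Z^{1-\varepsilon}$, because the second coordinate is drawn afresh at each step given the current cell. The two-step matrix of $W^{(s)}$ is positive, so the chain is primitive.

Apply Lemma \ref{lem:hide} with $c(C,b)\doteq C$ and the weights $p_{(C,b)}\doteq1/M$. Let $U_{N,s}$ be the step chain obtained from $W^{(s)}$. Its partition $(D^N_{(C,b)})$ does not depend on $s$. Its invariant law $\nu_{N,s}$ has density $M\beta_s(b\,|\,C)$ on $D^N_{(C,b)}$. This is of the form \eqref{eq:hole}, the hole being the union of the cells with $C\subseteq E$ and $b\in B_s$. From the hole, $U_{N,s}$ moves to $G$. Each $b$ lies in exactly $a$ of the sets $B_s$, so
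\begin{equation}\label{eq:average}
\frac1M\sum_{s\in\ZZ_M}\nu_{N,s}=\lambda\qquad\text{for every }N.
\end{equation}
Let $N$ be uniform on $\{1,\dots,L\}$. By \eqref{eq:hide} and (R3), we can choose $L$ so large that, after averaging over $S$ and $N$,
\begin{equation}\label{eq:step1}
\tv{\ALaw_{n_0}(U_{N,s})-\ALaw_{n_0}(S)}\leq\eta+n_0\varepsilon\leq2\eta\qquad\text{for every }s.
\end{equation}

{\em Step 2: the sample size.} The triple $(S,N,s)$ takes finitely many values. Hence there is one $n>n_0$ for which Lemma \ref{lem:decoy} applies to all the decoys. Given $(S,N)$, draw the resulting refinements $U'_s$ of $U_{N,s}$ independently for $s\in\ZZ_M$. Together with \eqref{eq:step1}, this gives for every $s$
\begin{equation}\label{eq:step2}
\tv{\ALaw_{n_0}(U'_s)-\ALaw_{n_0}(S)}\leq3\eta,\qquad\ALaw_n(U'_s)\big(F_n(\eta)\big)\geq1-\eta.
\end{equation}

{\em Step 3: merging the decoys.} Fix the values of $S$, $N$ and all $U'_s$, and rewrite the $U'_s$ on a common finer partition $\CD$. Let $V$ be the stationary Markov chain on $\ZZ_M\times\CD$ that draws $s$ uniformly, keeps it forever, and runs the itinerary of $U'_s$ in its second coordinate. Let $q\doteq\eta/(2n)$ and $W\doteq V^{1-q}$. By (R2), the matrix of $W$ is positive.

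Apply Lemma \ref{lem:hide} to $W$, with $c(s,D)\doteq D$ and the natural weights. By \eqref{eq:average}, the process $Y$ of that lemma has marginal law $\lambda$. By (R3), $\Law_n(Y)$ is within $nq\leq\eta$ of $\frac1M\sum_s\Law_n(U'_s)$. Choosing the index in Lemma \ref{lem:hide} uniformly from a long enough range, we obtain a random step chain $S'$ with invariant law $\lambda$. After averaging over all choices,
\begin{equation}\label{eq:step3}
\Big\|\ALaw_n(S')-\frac1M\sum_{s\in\ZZ_M}\ALaw_n(U'_s)\Big\|_{\mathrm{tv}}\leq2\eta.
\end{equation}
The $\CC$-itinerary of every $U'_s$ is distributed as $Z^{1-\varepsilon}$. By (R1) and (R2), the $\CC$-itinerary of every value of $S'$ is distributed as $Z^\theta$, where $\theta\doteq(1-\varepsilon)(1-q)\geq1-\eta$. Thus $S'$ is a $\theta$-refinement of $S$. Since $n>n_0$, both inequalities follow from \eqref{eq:step2} and \eqref{eq:step3}.
\end{proof}

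\subsection{Characterization of Learnable Families}

We first restate Theorem \ref{thm:negative} for estimators of the whole kernel.

\begin{corollary}\label{cor:obstruction}
Suppose that $\CM$ contains a nonatomic law $\mu$ and the family $\CH(\mu,E,h)$, for some $E$ with $\mu(E)>0$ and some rational $h\in(0,1)$. Then no estimator is weakly consistent for all mixing automorphisms with invariant law in $\CM$.
\end{corollary}

\begin{proof}
Fix a point in the support of $\mu$. Let $\varphi:\BX\to[0,1]$ be continuous, equal to $1$ on the ball of radius $r$ around this point, and equal to $0$ outside the ball of radius $2r$. As $\mu$ is nonatomic, $\int\varphi\dd\mu<h\mu(E)$ for small $r$. If such an estimator existed, then by \eqref{eq:scalar} the estimates $g_n\doteq\widehat P_n\varphi$ would satisfy condition (b) of Theorem \ref{thm:negative}, with $\mu$ in place of $\lambda$. By that theorem and Fatou's lemma, \eqref{eq:scalar} would fail for a mixing automorphism with invariant law $\mu$, which is a contradiction.
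\end{proof}

We say that $\CM$ is {\em $\lambda$-closed} if $\mu K\in\CM$ whenever $\mu\in\CM$ and $K$ is a Markov kernel with $\lambda K=\lambda$. This covers prior knowledge of the form ``$\mu$ is close to $\lambda$'' for every notion of closeness that obeys the data processing inequality. Examples are the family of all laws, the divergence balls around $\lambda$, and the families defined by constant bounds on the density.

\begin{theorem}\label{thm:main}
Let $\lambda$ be a nonatomic probability measure on a Polish space, and let $\CM$ be a nonempty $\lambda$-closed family. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Some estimator is strongly consistent for all stationary ergodic Markov chains with invariant law in $\CM$.
\item Some estimator is weakly consistent for all mixing automorphisms with invariant law in $\CM$.
\item Condition A2 holds.
\end{enumerate}
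\end{theorem}

Thus, for these families, removing the noise, assuming mixing and weakening the mode of convergence do not change which problems are solvable.

\begin{proof}
Theorem \ref{thm:positive} shows that (iii) implies (i), and (i) clearly implies (ii). Assume that A2 fails. We check in two cases that Corollary \ref{cor:obstruction} applies, so that (ii) fails.

First, suppose that some $\mu\in\CM$ has $\sigma\doteq\mu(A)>0$ for a $\lambda$-null set $A$. For any probability measure $\rho$, the kernel that equals $\rho$ on $A$ and $\lambda$ elsewhere preserves $\lambda$. Hence $(1-\sigma)\lambda+\sigma\rho\in\CM$ for every $\rho$. Transporting the Cantor measure by Theorem \ref{thm:borel}, we find a nonatomic probability measure $\rho_0$ carried by a $\lambda$-null set $E$. Then $\CM$ contains $\mu_0\doteq(1-\sigma)\lambda+\sigma\rho_0$ and all of $\CH(\mu_0,E,1/2)$.

Second, suppose that all members have densities. Then there is a rational $h\in(0,1)$ such that for every $\delta>0$ some $\mu\in\CM$ has $\lambda(f_\mu<\delta)\geq h$. Let $\nu\in\CH(\lambda,\BX,h)$ have hole $H$ and parameter $\delta$. Choose such a $\mu$ and a set $A\subseteq\{f_\mu<\delta\}$ with $\lambda(A)=h$, so that $\mu(A)<\delta<h$. Let $K(x,\cdot)\doteq\lambda(\cdot\,|\,H)$ for $x\in A$, and $K(x,\cdot)\doteq\lambda(\cdot\,|\,\BX\setminus H)$ otherwise. For $t\in[0,1]$ the kernel $tK(x,\cdot)+(1-t)\lambda$ preserves $\lambda$. It maps $\mu$ to a law whose density is constant on $H$ and on $\BX\setminus H$, and which gives $H$ the mass $t\mu(A)+(1-t)h$. A suitable $t$ gives $\nu$, and $t=0$ gives $\lambda$. Hence $\CM$ contains $\lambda$ and $\CH(\lambda,\BX,h)$.
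\end{proof}

\section{Applications to Model Classes}

We now work out the criterion for three kinds of prior knowledge: none at all, a bound on a divergence, and pointwise bounds on the density. We then turn to classification. A family is called {\em learnable} if statement (i) of Theorem \ref{thm:main} holds for it. In each negative case below, statement (ii) fails as well.

\subsection{Arbitrary Invariant Laws}

The first corollary answers the question of the introduction.

\begin{corollary}
The family of all probability measures on a Polish space $\BX$ is learnable if and only if $\BX$ is countable.
\end{corollary}

\begin{proof}
If $\BX$ is uncountable, it carries a nonatomic $\lambda$. The family of all laws is $\lambda$-closed and violates A2, so Theorem \ref{thm:main} applies. If $\BX$ is countable, use the empirical transition frequencies, with an arbitrary fixed law at unvisited states. By the ergodic theorem and Scheff\'e's lemma, they converge almost surely in total variation at every $x$ with $\mu(\{x\})>0$. Dominated convergence gives strong consistency.
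\end{proof}

\begin{remark}
The failure can be almost total. Let $\lambda$ be the Lebesgue measure on $[0,1]$, let $\varepsilon\in(0,1/2)$ be rational, and let $\varphi$ be the indicator of $[0,\varepsilon]$. Take any $[0,1]$-valued estimates of $P\varphi$ that are consistent for all uniformly ergodic chains. By Theorem \ref{thm:negative}(a) with $E=[0,1]$ and $h=1-\varepsilon$, there is a $\lambda$-preserving mixing automorphism on which their $L_1$ error has upper limit at least $1-2\varepsilon$, almost surely.
\end{remark}

\subsection{Divergence Balls}

Let $\psi:(0,\infty)\to\mathbb{R}$ be convex with $\psi(1)=0$, and let $\psi(0)\doteq\lim_{t\downarrow0}\psi(t)$.

\begin{corollary}
Let $\lambda$ be nonatomic and $0<r<\infty$. The family of laws with a $\lambda$-density $f$ satisfying $\int\psi(f)\dd\lambda\leq r$ is learnable if and only if $\psi(0)=\infty$.
\end{corollary}

\begin{proof}
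The family is $\lambda$-closed by the data processing inequality. Subtracting a supporting line at $1$ does not change the integral, so we may assume that $\psi\geq0$ and that $\psi$ is nonincreasing on $[0,1]$. If $\psi(0)=\infty$, then $\lambda(f<\delta)\leq r/\psi(\delta)$ for small $\delta$, and A2 holds. If $\psi(0)<\infty$, take a density that vanishes on a set of measure $h$ and is constant elsewhere. Its divergence is $h\psi(0)+(1-h)\psi(1/(1-h))$, which is at most $r$ for small $h>0$. Hence A2 fails.
\end{proof}

For absolutely continuous invariant laws, any known finite bound on $\mathrm{KL}(\lambda\,\|\,\mu)$ is therefore sufficient. No positive bound on $\mathrm{KL}(\mu\,\|\,\lambda)$, on $\chi^2(\mu\,\|\,\lambda)$, or on the Hellinger or total variation distance is sufficient.

\subsection{Envelope Classes}

Families defined by pointwise bounds need not be $\lambda$-closed, but the two sides of our analysis still match.

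\begin{corollary}
Let $\lambda$ be nonatomic, and let $a,b:\BX\to[0,\infty]$ satisfy $a\leq b$ and $\int a\dd\lambda<1<\int b\dd\lambda$. The family of laws with a $\lambda$-density between $a$ and $b$ is learnable if and only if $\lambda(a=0<b)=0$.
\end{corollary}

\begin{proof}
If $\lambda(a=0<b)=0$, then $a>0$ almost everywhere for the reference measure $\lambda(\cdot\,|\,b>0)$. Hence A2 holds for that measure, and Theorem \ref{thm:positive} applies.

Otherwise, let $E\doteq\{a=0<b\}$. For large $N$, the function $b'\doteq\min\{b,a+N\}$ satisfies $1<\int b'\dd\lambda<\infty$. Choose $t\in(0,1)$ so that $f\doteq(1-t)a+tb'$ is the density of a probability measure $\mu$. Then $a\leq f\leq b$, and on $E$ we have $0<f\leq tb$. For rational $h\in(0,1-t]$, the family thus contains $\mu$ and $\CH(\mu,E,h)$. Corollary \ref{cor:obstruction} completes the proof.
\end{proof}

Consequently, in the hypothesis $1/M\leq\mathrm{d}\mu/\mathrm{d}\lambda\leq M$ of \citet{adams2001}, the upper bound can be removed and the lower bound can be replaced by any known positive function. The lower bound cannot be removed for any $M>1$.

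\subsection{Noise-Free Classification}

A classification rule maps a sample $(X_0,Y_0),\dots,(X_{n-1},Y_{n-1})$ measurably to a classifier $g_n:[0,1]\to\{0,1\}$.

\begin{corollary}
For every classification rule there are a stationary ergodic process $(X_t)$ on $[0,1]$, whose marginal law $\mu$ has a density with values in $(0,2]$, and a function $y:[0,1]\to\{0,1\}$, such that for the labels $Y_t=y(X_t)$ we have
\[
\limsup_{n\to\infty}\,\EE\big[\,\mu(g_n\neq y)\,\big]>0.
\]
\end{corollary}

\begin{proof}
Let $\lambda$ be the Lebesgue measure, $E=[0,1]$, $h=1/2$, and let $\varphi$ be the indicator of $[0,1/4]$. Along an orbit of a map $T$, the labels $Y_t\doteq\varphi(X_{t+1})$ equal $y(X_t)$ for $y\doteq\varphi\circ T$. The rule thus defines estimates as in Theorem \ref{thm:negative}. Either condition (b) fails, which proves the claim, or the theorem provides a $\lambda$-preserving map for which the upper limit is at least $1/4$.
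\end{proof}

\section{Discussion}

In this paper we have shown that ergodicity alone does not allow consistent estimation of a transition kernel on an uncountable Polish space, although it allows estimation up to every prescribed accuracy. The obstruction is that a finite trajectory cannot tell a region that is rare from one that has only been rare so far. A known lower bound on the invariant density removes this ambiguity. For $\lambda$-closed families and for envelope classes we have proved that such a bound is also necessary.

Two limitations should be noted. The maps we construct are only measurable, so there is no conflict with the positive results under continuity assumptions cited in the introduction. Also, we have not characterized learnability for families of invariant laws that have no closure or envelope structure.

\appendix

\section*{Appendix A.}

This appendix contains the proof of Lemma \ref{lem:limit}.

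\begin{proof}
By (R1) and (R2), coarsening $(Z^{(k+1)})^{\Theta_{k+1}}$ to $\CC_k$ gives a process with the law of $(Z^{(k)})^{\theta_k\Theta_{k+1}}=(Z^{(k)})^{\Theta_k}$. Kolmogorov's extension theorem yields an array $(C_{t,k})_{t\in\ZZ,\,k\in\NN}$ of cells, nested in $k$ and stationary in $t$, whose $k$th level has the law of $(Z^{(k)})^{\Theta_k}$.

Let $\iota(x)$ be the sequence of the $\CC_k$-cells containing $x$. After removing a null set, $\iota$ is a Borel injection, because $\CC_k$ refines $\CA_k$ and the $\CA_k$ separate points. By Theorem \ref{thm:borel}, it has a Borel image and a Borel inverse. For each $t$, the sequence $(C_{t,k})_k$ has the law $\nu\circ\iota^{-1}$. Hence $X_t\doteq\iota^{-1}\big((C_{t,k})_k\big)$ is almost surely well defined. The process $X$ is stationary, has marginal law $\nu$, and has the required itineraries.

Each itinerary is a primitive Markov chain and is therefore mixing. The $\sigma$-algebras generated by the itineraries increase to the one generated by $X$. Approximating two arbitrary events by events of one itinerary shows that $X$ is mixing.

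With probability $\Theta_k^2$, a restart with parameter $\Theta_k$ cuts neither bond adjacent to time $0$. Since $S_k$ is $k$-deterministic, the $\CA_k$-cells of $X_{-1}$ and $X_1$ agree with fixed functions of $X_0$ with probability at least $\Theta_k^2$. The infinite product is positive, so $\Theta_k\to1$. For each $j$, the $\CA_j$-cells of $X_{-1}$ and $X_1$ are thus limits in probability of functions of $X_0$. It follows that $X_1=T(X_0)$ and $X_{-1}=T'(X_0)$ almost surely, for some Borel maps $T$ and $T'$. By stationarity, $T$ preserves $\nu$, the map $T'$ is its inverse modulo null sets, and $X$ is its orbit. So $T$ is a mixing automorphism.

For the second part, let $\mathcal{F}$ be the algebra of finite unions of sets $A_0\times\dots\times A_n$ whose factors are cells of some $\CA_j$. It generates the Borel sets of $\BX^{n+1}$. For $F\in\mathcal{F}$ and large $l$, (R3) gives
\[
\big|\Law_n(S_l)(F)-\Law_n(T)(F)\big|\leq n(1-\Theta_l)\to0.
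\]
Hence $\Law_n(T)(F)$ is a random variable for $F\in\mathcal{F}$, and for every Borel $F$ by the monotone class theorem. By dominated convergence, $\ALaw_n(S_l)(F)\to\ALaw_n(T)(F)$ for $F\in\mathcal{F}$. Therefore $|\ALaw_n(T)(F)-\ALaw_n(S_k)(F)|$ is at most the right hand side of \eqref{eq:telescope}. The total variation distance equals the supremum over a generating algebra, which proves \eqref{eq:telescope}.
\end{proof}

\section*{Appendix B.}

We record the two classical results on which the constructions rely. The first is Weyl's equidistribution theorem; see \citep[Chapter 1, Section 6]{kuipers1974}.

\begin{theorem}\label{thm:weyl}
If $1,u_0,\dots,u_n$ are linearly independent over the rationals, then for all intervals $I_0,\dots,I_n\subseteq[0,1)$,
\[
\lim_{L\to\infty}\frac1L\sum_{N=1}^L\prod_{t=0}^n\BI(Nu_t\bmod1\in I_t)=\prod_{t=0}^n|I_t|.
\]
\end{theorem}

The second combines Corollary 15.2 and Theorem 17.41 of \citet{kechris1995}.

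\begin{theorem}\label{thm:borel}
A Borel injection from a Borel subset of a Polish space into a Polish space has a Borel image and a Borel inverse. For every nonatomic probability measure on a Polish space, there is a Borel isomorphism of the space onto $[0,1]$ that carries the measure to the Lebesgue measure.
\end{theorem}

\end{document}
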